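# Sharp Lipschitz Thresholds for Jacobian-Free HSS Methods with Arbitrary Inner Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Jacobian-free Hermitian/skew-Hermitian splitting (JFHSS) method for $Ax=\varphi(x)$, where $A$ has a positive definite Hermitian part $H$. The known convergence theorem requires small inner tolerances and sufficiently many inner steps. We remove both requirements under a version of the contraction hypothesis that is uniform in the skew-Hermitian part. For maps that are Lipschitz from the HSS norm to the Euclidean norm, we find the exact threshold on the Lipschitz constant. Below it the method converges for all tolerances, and from it onward some problem in the class has no solution. We then modify the method by evaluating $\varphi$ at an average of half-iterates. If $\varphi$ is strictly dominated by $H$, in a sense that includes $\operatorname{Lip}(\varphi)<\lambda_{\min}(H)$, the new scheme converges for every shift and for all inner step counts below an arbitrary preset cap. With one inner step, its worst-case rate is determined exactly.

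**Keywords:** weakly nonlinear system; JFHSS method; Picard-HSS method; inner iterations; global convergence

## 1. Introduction

Let $A\in\mathbb C^{d\times d}$ and $\varphi:D\subseteq\mathbb C^d\to\mathbb C^d$. We consider the system

$$G(x):=\varphi(x)-Ax=0. \tag{1}$$

Write $A=H+S$, with $H$ Hermitian and $S$ skew-Hermitian. We assume that $H$ is positive definite, and denote its smallest and largest eigenvalues by $\mu$ and $\Lambda$. Such systems arise, for instance, from discretized convection-diffusion equations.

Bai, Golub and Ng [2] showed that the HSS iteration solves $Ax=b$ for every shift $\alpha>0$. Bai and Yang [3] used it inside the Picard iteration for (1), and proved local convergence when enough inner steps are taken. Salkuyeh [4] and Miao et al. [5] obtained global results for absolute value equations, again with a lower bound on the number of inner steps. Birken [6] studied stopping rules for inexact Picard iterations. Convergence for any number of inner steps is classical under sign conditions, such as those for monotone matrices and $H$-matrices [7–9].

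Amiri, Darvishi, Cordero and Torregrosa [1] introduced the JFHSS method. Their Theorem 1 assumes $\|A^{-1}\varphi'\|\le L<(1-\eta)^2$ and a lower bound on the number $l$ of steps in each inner loop. Its proof uses the inner tolerance $\eta/\operatorname{cond}(A)$ and needs $\theta=\|T\|<1$, where $T$ is the HSS iteration matrix. With $k$ intermediate iterations, the resulting convergence factor is

$$\frac{1+\theta^{l}}{1-\eta}\,L+\eta^{k}. \tag{2}$$

In this paper we improve that theorem in three ways.

1. We introduce a constant $\widehat L\ge L$ and show that, if $\widehat L<1$, an outer iteration with any number $m\ge1$ of HSS steps contracts by $\widehat L+(1-\widehat L)\|T^m\|_\alpha<1$. Here $\|\cdot\|_\alpha$ is the HSS norm defined below (Theorem 1). Some strengthening of $L<1$ is unavoidable, because the method can cycle with $L$ arbitrarily small (Proposition 1).
2. For maps that are Lipschitz from the HSS norm to the Euclidean norm, we compute the exact convergence threshold (Theorem 2). If $\alpha^2\ge\mu(\mu+\Lambda)/2$, it equals $\mu$, and it is also exact for Euclidean Lipschitz maps.
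3. A change of the evaluation point, with a preset cap on the inner steps, removes every restriction on $\alpha$ for maps strictly dominated by $H$ (Theorem 3).

With one HSS step per outer iteration, JFHSS is the Davis–Yin splitting [10] with relaxation parameter 2. Contraction factors for that splitting, with a monotone forward operator, are given by Lee, Yi and Ryu [11]. They do not cover a value of $\varphi$ that is frozen over several steps. Our modification borrows two ideas. Rieger and Tam [12] evaluate the forward operator at the output of the other resolvent, under a step-size restriction, and sliding methods [13] average the inner iterates. The passage to all unitary matrices in Lemma 1 is in the spirit of stability radii [14].

Section 2 describes the algorithms, and Section 3 proves the convergence results. Section 4 contains two examples, and Section 5 concludes.

## 2. The Algorithms

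Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_X=(x^*Xx)^{1/2}$ for a Hermitian positive definite matrix $X$. The symbol $\preceq$ denotes the Loewner order. All shifted linear systems are solved exactly.

One HSS step with right-hand side $b$ maps $x$ to $x^+$ through the *half-iterate* $y$:

$$(\alpha I+H)y=(\alpha I-S)x+b,\qquad(\alpha I+S)x^+=(\alpha I-H)y+b. \tag{3}$$

Thus $x^+=Tx+(I-T)A^{-1}b$, where

$$T=(\alpha I+S)^{-1}C(\alpha I-S),\qquad C=(\alpha I-H)(\alpha I+H)^{-1}.$$

The *HSS norm* is

$$\|x\|_\alpha=\|(I+S/\alpha)x\|=\big(\|x\|^2+\|Sx\|^2/\alpha^2\big)^{1/2}\ge\|x\|.$$

With $u=(I+S/\alpha)x$ and $u^+=(I+S/\alpha)x^+$, step (3) reads

$$u^+=CQu+f,\qquad Q=(\alpha I-S)(\alpha I+S)^{-1},\qquad f=2(\alpha I+H)^{-1}b. \tag{4}$$

The matrix $Q$ is unitary. Hence $\|T\|_\alpha\le\sigma:=\|C\|<1$, as in [2]. This bound need not hold in the Euclidean norm.

### 2.1. The JFHSS Method

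At outer iteration $n$, JFHSS freezes $b=\varphi(x^{(n)})$ and sets $G_n(x)=b-Ax$. Each intermediate iteration applies HSS to $As=G_n(x_k)$, starting from $s=0$, until the residual has been reduced by a factor $\eta$. It then sets $x_{k+1}=x_k+s$. The intermediate loop starts at $x_0=x^{(n)}$ and stops when $\|G_n(x_k)\|\le\mathrm{tol}_n\|G_n(x_0)\|$.

An inner loop of $l$ steps gives $x_k+s=T^lx_k+(I-T^l)A^{-1}b$. Consequently,

$$x^{(n+1)}=T^{m_n}x^{(n)}+(I-T^{m_n})A^{-1}\varphi(x^{(n)}), \tag{5}$$

where $m_n$ is the total number of HSS steps in outer iteration $n$. Any tolerances in $(0,1)$ give $1\le m_n<\infty$, unless $x^{(n)}$ already solves (1). We therefore study (5) for arbitrary $m_n\ge1$. This also covers the Picard-HSS method.

### 2.2. The Half-Step JFHSS Method

The new scheme, called HJFHSS, keeps a separate point $z^{(n)}$ at which $\varphi$ is evaluated.

**Algorithm 1 (HJFHSS).** Choose $\alpha>0$, an integer $W\ge1$, and vectors $x^{(0)},z^{(0)}$. For $n=0,1,\dots$:

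1. Set $b=\varphi(z^{(n)})$.
2. Starting from $x^{(n)}$, perform $m_n$ steps (3), where $1\le m_n\le W$ is chosen by any rule. Call the result $x^{(n+1)}$ and the half-iterates $y_1,\dots,y_{m_n}$.
3. Set $z^{(n+1)}=z^{(n)}+\frac1W\sum_{j=1}^{m_n}(y_j-z^{(n)})$.

Like JFHSS, the scheme uses no Jacobian and evaluates $\varphi$ once per outer iteration.

## 3. Convergence of the Methods

For $b\in\mathbb C^d$, define

$$N(b)=\sup_{S'}\big\|(I+S'/\alpha)(H+S')^{-1}b\big\|, \tag{6}$$

where $S'$ ranges over all skew-Hermitian matrices. Taking $S'=S$ shows that $\|A^{-1}b\|_\alpha\le N(b)$. The next lemma identifies $N(b)$ as the radius of an invariant ball.

**Lemma 1.** *The number $N(b)$ is finite. If $\|x\|_\alpha\le N(b)$, then step (3) gives $\|x^+\|_\alpha\le N(b)$.*

**Proof.** For $a\ge0$, let $\Phi(a)=\max_{\|v\|\le a}\|Cv+f\|$. This function is nondecreasing and $\sigma$-Lipschitz. It therefore has a unique fixed point $a_0$, and $\Phi(a)<a$ for $a>a_0$. By (4), $\|x\|_\alpha\le a_0$ implies $\|x^+\|_\alpha\le a_0$. It remains to show that $a_0=N(b)$.

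The vector $(H+S')^{-1}b$ is a fixed point of the HSS step for $H+S'$. By (4), the vector inside the norm in (6) equals $(I-CQ')^{-1}f$, where $Q'=(\alpha I-S')(\alpha I+S')^{-1}$. These $Q'$ are exactly the unitary matrices without the eigenvalue $-1$, so they are dense in the unitary group. Hence

$$N(b)=\max_{Q'\text{ unitary}}\|(I-CQ')^{-1}f\|.$$

If $u=CQ'u+f$, then $\|u\|\le\Phi(\|u\|)$, and so $\|u\|\le a_0$. Thus $N(b)\le a_0$.

Conversely, by convexity the maximum defining $\Phi(a_0)$ is attained at some $v$ with $\|v\|=a_0$. The vector $u=Cv+f$ also has norm $a_0$, so $v=Q'u$ for some unitary $Q'$. Then $u=(I-CQ')^{-1}f$, and $N(b)\ge a_0$. $\square$

Taking suprema over distinct $x,y\in D$, put

$$L=\sup\frac{\|A^{-1}(\varphi(x)-\varphi(y))\|_\alpha}{\|x-y\|_\alpha},\qquad \widehat L=\sup\frac{N(\varphi(x)-\varphi(y))}{\|x-y\|_\alpha}.$$

Then $L\le\widehat L$. We do not assume that $\varphi$ is differentiable.

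**Theorem 1.** *Let $L<1$ and $\mathcal M=\|A^{-1}G(x^{(0)})\|_\alpha$. Suppose that $D$ contains the closed $\|\cdot\|_\alpha$-ball with center $x^{(0)}$ and radius $2\mathcal M/(1-L)$. Then (1) has a unique solution $x_\star\in D$. In each of the following cases, the JFHSS iterates stay in $D$, converge linearly to $x_\star$, and satisfy*

$$\|x^{(n+1)}-x_\star\|_\alpha\le q_n\|x^{(n)}-x_\star\|_\alpha .$$

*(a) $\widehat L<1$, and the integers $m_n\ge1$ are arbitrary. Here*

$$q_n=\widehat L+(1-\widehat L)\|T^{m_n}\|_\alpha\le\widehat L+(1-\widehat L)\sigma^{m_n}.$$

*(b) $\|A^{-1}G_n(x^{(n+1)})\|_\alpha\le\tau_n\|A^{-1}G_n(x^{(n)})\|_\alpha$, with $\sup_n\tau_n<(1-L)/(1+L)$. Here $q_n=L+(1+L)\tau_n$.*

**Proof.** The contraction $A^{-1}\varphi$ maps the ball with center $x^{(0)}$ and radius $\mathcal M/(1-L)$ into itself. It has a fixed point $x_\star$ there, which is unique in $D$. The ball of the same radius about $x_\star$ contains $x^{(0)}$ and lies in $D$. Since $\sup q_n<1$ in both cases, it suffices to prove the one-step estimate.

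Put $e=x^{(n)}-x_\star$, $b=\varphi(x^{(n)})-\varphi(x_\star)$ and $m=m_n$. We may assume $e\ne0$.

(a) Let $\lambda=N(b)/\|e\|_\alpha\le\widehat L$. By (5),

$$x^{(n+1)}-x_\star=\big[T^m(\lambda e)+(I-T^m)A^{-1}b\big]+(1-\lambda)T^me.$$

The bracket is the result of $m$ HSS steps with right-hand side $b$, started at a vector of norm $N(b)$. By Lemma 1, its norm is at most $N(b)=\lambda\|e\|_\alpha$. The error is therefore multiplied by at most $\lambda+(1-\lambda)\|T^m\|_\alpha$, which is increasing in $\lambda$.

(b) We have $x^{(n+1)}-x_\star=A^{-1}b-A^{-1}G_n(x^{(n+1)})$ and $A^{-1}G_n(x^{(n)})=A^{-1}b-e$. The triangle inequality gives the estimate. $\square$

Part (a) is the new statement. Part (b) is the usual perturbation argument (compare [4–6]) and is valid in any norm. We include it because it contains the convergence assertion of [1], with the requirement on the domain made explicit. Indeed, the tolerance used there gives $\tau_n=\eta^{k}$, and $L+(1+L)\eta^k$ does not exceed (2).

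Theorem 1 also holds for the JFGPSS method of [1], in which $A=P_1+P_2$ with $P_1+P_1^*$ positive definite and $P_2+P_2^*$ positive semidefinite. Replace $H$ by $P_1$ and $S$ by $P_2$, with $\|x\|_\alpha=\|(I+P_2/\alpha)x\|$. Then $\|C\|<1$ and $\|Q\|\le1$, which is all that Lemma 1 uses. The inequality $L\le\widehat L$ follows by applying that lemma to the linear iteration started at zero.

We now make the condition $\widehat L<1$ explicit. Assume $\mu<\Lambda$, put $c=(\Lambda+\mu)/2$ and $\delta=(\Lambda-\mu)/2$, and define

$$r(\alpha)=\begin{cases}\mu,&\alpha^2\ge\mu c,\\[1ex] \alpha\sqrt{\dfrac{\mu\Lambda-\alpha^2}{c^2-\alpha^2}},&\alpha^2<\mu c.\end{cases}$$

**Theorem 2.** *Fix $H$ with $\mu<\Lambda$, and fix $\alpha,\ell>0$. Consider all problems (1) on $D=\mathbb C^d$ in which $S$ is any skew-Hermitian matrix and*

$$\|\varphi(x)-\varphi(y)\|\le\ell\,\|x-y\|_\alpha\quad\text{for all }x,y. \tag{7}$$

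*(a) If $\ell<r(\alpha)$, JFHSS converges for each of these problems, from every starting point and for all tolerances, with*

$$q_n\le\frac{\ell}{r(\alpha)}+\Big(1-\frac{\ell}{r(\alpha)}\Big)\sigma^{m_n}. \tag{8}$$

*(b) If $\ell\ge r(\alpha)$, one of these problems has no solution.*

*(c) If $\ell<\mu$ and $\alpha^2\ge\mu\Lambda$, one of these problems attains (8) at every iteration, for every sequence $m_n$.*

**Proof.** We first show that

$$\min_{S',\,\|x\|=1}\frac{\|(H+S')x\|}{\|(I+S'/\alpha)x\|}=r(\alpha). \tag{9}$$

Let $s=S'x$ and $p=\|cx+s\|$. Since $\operatorname{Re}x^*s=0$, we have $p^2=c^2+\|s\|^2$, so $p\ge c$. As $\|H-cI\|=\delta$,

$$\|Hx+s\|\ge p-\delta,\qquad\|x+s/\alpha\|^2=\frac{p^2-c^2+\alpha^2}{\alpha^2}.$$

The first bound is attained for every $p\ge c$. To see this, note that $J=(H-cI)/\delta$ is an isometry on the plane spanned by eigenvectors for $\mu$ and $\Lambda$. Choose a unit vector $x$ in this plane with $x^*Jx=-c/p$, and set

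$$s=-pJx-cx,\qquad S'=sx^*-xs^*.$$

Then $x^*s=0$, $S'x=s$, $\|cx+s\|=p$, and $Hx+s=-(p-\delta)Jx$.

The square of the left side of (9) is therefore

$$\min_{p\ge c}\frac{\alpha^2(p-\delta)^2}{p^2-c^2+\alpha^2}.$$

The derivative of this function has the sign of $p\delta-c^2+\alpha^2$. If $\alpha^2\ge\mu c$, the minimum is at $p=c$ and equals $\mu^2$. Otherwise it is at $p=(c^2-\alpha^2)/\delta$ and equals $\alpha^2(\mu\Lambda-\alpha^2)/(c^2-\alpha^2)$. This proves (9).

(a) By (9), $N(b)\le\|b\|/r(\alpha)$. Hence $\widehat L\le\ell/r(\alpha)<1$, and Theorem 1(a) applies.

(b) Take $S$ and $x$ attaining (9), and put

$$u=(I+S/\alpha)x,\qquad B=\frac{(Ax)\,u^*(I+S/\alpha)}{\|u\|^2}.$$

Then $Bx=Ax$, and $\|By\|\le r(\alpha)\|y\|_\alpha$ for all $y$. Choose $g$ outside the range of the singular matrix $A-B$. The map $\varphi(y)=By+g$ satisfies (7), and (1) has no solution.

(c) In this case $r(\alpha)=\mu$ and $\sigma=(\alpha-\mu)/(\alpha+\mu)$. Take $S=0$, $\varphi(x)=\ell x$, and let $x^{(0)}$ be an eigenvector for $\mu$. Then (5) gives $x^{(n+1)}=[\sigma^{m_n}+(1-\sigma^{m_n})\ell/\mu]\,x^{(n)}$. $\square$

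Thus JFHSS converges on the class (7) for all tolerances exactly when every problem in the class is solvable. No other method can have a larger threshold on this class.

Every map with Euclidean Lipschitz constant $\ell$ satisfies (7). The next result shows that small shifts are a real obstacle for such maps as well.

**Proposition 1.** *Let $\mu<\Lambda$, $\alpha>0$ and $\ell_0=\alpha\sqrt{\mu\Lambda}/c$. There are a skew-Hermitian $S$, a linear $\varphi$ of Euclidean norm $\ell_0$, a starting point, and tolerances in $(0,1)$ for which JFHSS has a cycle of length two. For this problem $L\le\ell_0/\mu$, which tends to zero with $\alpha$.*

*Consequently, let $r_2(\alpha)$ be the supremum of those $\ell$ for which JFHSS converges for all $S$, all Euclidean $\ell$-Lipschitz maps, all starting points and all tolerances. Then*

$$r(\alpha)\le r_2(\alpha)\le\min\{\mu,\ell_0\}\le\tfrac{2}{\sqrt3}\,r(\alpha).$$

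*In particular, $r_2(\alpha)=\mu$ when $\alpha^2\ge\mu c$.*

**Proof.** Work in the plane where $H=\operatorname{diag}(\mu,\Lambda)$, and extend $S$ and $\varphi$ by zero on its orthogonal complement. Take

$$S=\frac{\alpha^2\delta}{c\sqrt{\mu\Lambda}}\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\varphi(v)=-\ell_0\begin{pmatrix}0&1\\1&0\end{pmatrix}v,\qquad x=\begin{pmatrix}\sqrt\mu\\ \sqrt\Lambda\end{pmatrix}.$$

Direct multiplication gives $b:=\varphi(x)=-\alpha x-HSx/\alpha$. Hence (3) holds with $y=-Sx/\alpha$ and $x^+=-x$.

Both $b^*Hx$ and $b^*Sx$ are negative, so $\tau:=\|b+Ax\|/\|b-Ax\|<1$. If both tolerances lie in $(\tau,1)$, the loops stop after one HSS step. By linearity, $x^{(n)}=(-1)^nx$. On this plane, $\|\cdot\|_\alpha$ is a multiple of $\|\cdot\|$ and $\|A^{-1}\|\le1/\mu$. Thus $L\le\ell_0/\mu$.

Theorem 2 gives $r\le r_2$, and the cycle gives $r_2\le\ell_0$. Also $r_2\le\mu$, since $Hx=\mu x+g$ has no solution when $g$ is an eigenvector for $\mu$.

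Finally, $\ell_0=\mu$ at $\alpha_0=c\sqrt{\mu/\Lambda}$, and $\alpha_0^2<\mu c$. On $(0,\alpha_0]$, the ratio

$$\frac{r(\alpha)^2}{\ell_0^2}=\frac{1-\alpha^2/(\mu\Lambda)}{1-\alpha^2/c^2}$$

decreases to $(\Lambda+c)/(2\Lambda)>3/4$. For $\alpha\ge\alpha_0$, it suffices to note that $r$ is nondecreasing, by (9). $\square$

We turn to HJFHSS, for which small shifts cause no difficulty. Let $X$ be Hermitian positive definite, and suppose that

$$\|\varphi(x)-\varphi(y)\|_{X^{-1}}\le\|x-y\|_X\quad\text{for all }x,y\in\mathbb C^d. \tag{10}$$

The choice $X=\ell I$ gives Euclidean Lipschitz maps. The choice $X=\nu H$ gives a Lipschitz condition in the energy norm.

Call $\rho\in(0,1)$ *admissible* if $W(1-\rho^2)<1$ and, with $t=\rho^{1-W}\big(1-W(1-\rho^2)\big)^{-1/2}$,

$$\alpha\frac{1-\rho}{1+\rho}\,I\preceq H-tX,\qquad H+tX\preceq\alpha\frac{1+\rho}{1-\rho}\,I. \tag{11}$$

**Theorem 3.** *Assume (10), and let $H-X$ be positive definite. Let $\alpha>0$, $W\ge1$ and $S$ be arbitrary.*

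*(a) System (1) has a unique solution $x_\star$, and every $\rho<1$ sufficiently close to 1 is admissible. For admissible $\rho$, set $\lambda=t\rho^{2W-2}$ and*

$$E_n=\frac{\alpha}{2\rho}\|x^{(n)}-x_\star\|_\alpha^2+\lambda W\|z^{(n)}-x_\star\|_X^2 .$$

*For all starting vectors and all $1\le m_n\le W$, the HJFHSS iterates satisfy*

$$E_{n+1}\le\rho^{2m_n}E_n .$$

*(b) For $W=1$, there is a smallest admissible number $\rho_\star$. For every such $H$, $X$ and $\alpha$, it is the exact worst-case convergence factor over all $S$, all starting vectors and all $\varphi$ satisfying (10).*

**Proof.** (a) Choose $\nu<1$ with $X\preceq\nu H$. If $Ax=b$, then

$$\|x\|_X^2\le\nu\,x^*Hx=\nu\operatorname{Re}x^*b\le\nu\|x\|_X\|b\|_{X^{-1}}.$$

By (10), $A^{-1}\varphi$ is a contraction in $\|\cdot\|_X$, so $x_\star$ exists and is unique. After a translation we may assume $x_\star=0$ and $\varphi(0)=0$. Since $t\to1$ as $\rho\to1$, condition (11) holds for $\rho$ near 1.

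Consider one step (3), and put $w=Hy-b$. Then

$$(\alpha I-S)x=\alpha y+w,\qquad(\alpha I+S)x^+=\alpha y-w.$$

Define

$$U(x)=\frac{\alpha}{2\rho}\|x\|_\alpha^2,\qquad\gamma=\alpha\frac{1+\rho^2}{1-\rho^2},\qquad R=\frac{2\alpha\rho}{1-\rho^2},\qquad\xi=(H-\gamma I)y-b.$$

Expanding the squares and using $\gamma^2-R^2=\alpha^2$, we obtain

$$U(x^+)-\rho^2U(x)=\frac{\|\alpha y-w\|^2-\rho^2\|\alpha y+w\|^2}{2\alpha\rho}=\frac{\|\xi\|^2}{R}-R\|y\|^2. \tag{12}$$

The two scalars in (11) are $\gamma-R$ and $\gamma+R$. Hence (11) says that $-P\preceq H-\gamma I\preceq P$, where $P=RI-tX$. For every vector $p$, polarization and Young's inequality give

$$2\operatorname{Re}p^*(H-\gamma I)y\le p^*Pp+y^*Py,\qquad-2\operatorname{Re}p^*b\le t\|p\|_X^2+t^{-1}\|b\|_{X^{-1}}^2 .$$

Add these inequalities, take $p=\xi/R$, and insert the result in (12). This yields

$$U(x^+)\le\rho^2U(x)+t^{-1}\|b\|_{X^{-1}}^2-t\|y\|_X^2. \tag{13}$$

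Now let $m=m_n$ and $Z=\|z^{(n)}\|_X^2$. By (10), $\|b\|_{X^{-1}}^2\le Z$ throughout outer iteration $n$. We apply (13) $m$ times. The weights $\rho^{2(m-j)}$ lie in $[\rho^{2W-2},1]$, so

$$U(x^{(n+1)})\le\rho^{2m}U(x^{(n)})+\frac mtZ-\lambda\sum_{j=1}^m\|y_j\|_X^2 .$$

Step 3 of Algorithm 1 is a convex combination, and therefore

$$W\|z^{(n+1)}\|_X^2\le(W-m)Z+\sum_{j=1}^m\|y_j\|_X^2 .$$

Multiply this by $\lambda$ and add it to the preceding inequality. Since $1/(t\lambda)=1-W(1-\rho^2)$,

$$E_{n+1}\le\rho^{2m}U(x^{(n)})+\lambda W\big(1-m(1-\rho^2)\big)Z\le\rho^{2m}E_n,$$

by Bernoulli's inequality.

(b) Here $t=1/\rho$. Both conditions in (11) become weaker as $\rho$ increases, and they fail for small $\rho$. The admissible set is thus an interval $[\rho_\star,1)$. At $\rho_\star$, the difference of the two sides is singular in at least one of the conditions. Hence there are $\zeta\in\{\rho_\star,-\rho_\star\}$ and $y\ne0$ with

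$$(H-X/\zeta)\,y=\alpha\frac{1-\zeta}{1+\zeta}\,y.$$

Take $S=0$, $\varphi(x)=Xx$, $z^{(0)}=y/\zeta$ and $x^{(0)}=2y/(1+\zeta)$. The half-iterate in (3) is then $y$, so $z^{(1)}=\zeta z^{(0)}$ and $x^{(1)}=\zeta x^{(0)}$. By linearity, the error is multiplied by $\zeta$ at every iteration. $\square$

The hypothesis on $H-X$ cannot be weakened. If it fails, the smallest eigenvalue $\beta$ of $X^{-1}H$ lies in $(0,1]$. With $S=0$ and a suitable $g$, the map $\varphi(x)=\beta Xx+g$ satisfies (10), and (1) has no solution.

Because small shifts are now allowed, the work can also be reduced.

**Corollary 1.** *Let $\varphi$ have Euclidean Lipschitz constant $\ell=(1-\varepsilon)\mu$ on $\mathbb C^d$, with $0<\varepsilon<1$, and let $\kappa=\Lambda/\mu$. Choose $\alpha=\sqrt{\varepsilon\mu\Lambda}$ and $W=\lceil\sqrt{\varepsilon\kappa}\,\rceil$. Then HJFHSS satisfies*

$$E_n\le\exp\Big(-\frac{m_0+\dots+m_{n-1}}{2\sqrt{\kappa/\varepsilon}+2/\varepsilon}\Big)E_0 .$$

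*If $m_n=W$ for all $n$, then also $E_n\le\exp(-n\varepsilon/2)E_0$.*

**Proof.** Take $X=\ell I$ and $\rho^2=1-\varepsilon/(2W)$. Bernoulli's inequality gives $t\le(1-\varepsilon/2)^{-1}$, so $t\ell\le(1-\varepsilon/2)\mu$. Therefore $H-tX\succeq\frac12\varepsilon\mu I$ and $H+tX\preceq2\Lambda I$. Moreover,

$$\frac{1-\rho}{1+\rho}\le1-\rho^2\le\frac12\sqrt{\varepsilon/\kappa},$$

so (11) holds. Apply Theorem 3, using $2W/\varepsilon\le2\sqrt{\kappa/\varepsilon}+2/\varepsilon$. $\square$

For comparison, let $\varepsilon\le1/2$ and $\kappa\ge16$. Suppose that $\alpha$ makes JFHSS converge on this class for all $S$ and all tolerances. Proposition 1 forces $\alpha>\ell c/\sqrt{\mu\Lambda}\ge\mu\sqrt\kappa/4$. Take the problem from the proof of Theorem 2(c), and put $\beta=(\alpha-\mu)/(\alpha+\mu)\in(0,1)$. By convexity, an outer iteration with $m$ steps multiplies the error by

$$1-\varepsilon+\varepsilon\beta^m\ge(1-\varepsilon+\varepsilon\beta)^m\ge(1-8\varepsilon/\sqrt\kappa)^m.$$

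With such a shift, JFHSS needs at least of the order of $\sqrt\kappa/\varepsilon$ HSS steps per digit. HJFHSS needs $O(\sqrt{\kappa/\varepsilon}+1/\varepsilon)$. Bounds of the latter form are familiar for accelerated first-order methods for variational inequalities (see [13]). Corollary 1 obtains one for an HSS scheme.

## 4. Application

For real data all iterates are real, and it suffices that the hypotheses on $\varphi$ hold on $\mathbb R^d$.

**Example 1.** Consider

$$-\Delta u+q(u_x+u_y)=F(u,\nabla u)$$

on the unit square, with Dirichlet data. Assume that

$$|F(u,p)-F(u',p')|\le a_0|u-u'|+a_1\|p-p'\|.$$

Discretize by central differences with mesh size $h\le1/3$, and multiply by $h^2$. Then $H$ is the five-point matrix, the convection term gives $S$, and

$$c=4,\qquad16h^2\le\mu=8\sin^2(\pi h/2)\le2\pi^2h^2.$$

A central difference is the mean of two one-sided differences. Hence the discrete gradient satisfies $h\|\nabla_hv\|\le\|v\|_H$ for grid functions $v$ with zero boundary values. It follows that

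$$\|\varphi(v)-\varphi(v')\|\le a_0h^2\|v-v'\|+a_1h\|v-v'\|_H .$$

If $a_1=0$ and $a_0<16$, Theorem 2 shows that JFHSS converges globally for every $q$, all tolerances and every $\alpha\ge9h$. This range contains all the experimentally optimal HSS shifts in Table 3 of [1].

In general, (10) holds with $X=\nu H$, where $\nu=a_0/16+a_1/4$. If $0<\nu<1$, HJFHSS converges globally for every $h$, $q$, $\alpha$ and $W$.

The two nonlinearities in Example 1 of [1] are $e^u$ and $-e^u-\sin(1+u_x+u_y)$. Replace $e^u$ by $e^{\min(u,2)}$, which preserves all solutions with $u\le2$. The first truncated problem has $a_0=e^2<16$ and $a_1=0$. The second has $a_0=e^2$ and $a_1=\sqrt2$, so $\nu<0.82$.

**Example 2.** Take $\alpha=1$ and

$$A=\begin{pmatrix}1&4/15\\-4/15&9\end{pmatrix},\qquad\varphi(x)=-\frac35\begin{pmatrix}x_2\\x_1\end{pmatrix},\qquad x^{(0)}=\begin{pmatrix}1\\3\end{pmatrix}.$$

This is the problem of Proposition 1 with $\mu=1$ and $\Lambda=9$. Its Lipschitz constant $0.6$ is just above $r(1)=1/\sqrt3\approx0.577$. With both tolerances equal to $0.95$, JFHSS alternates between $x^{(0)}$ and $-x^{(0)}$. For HJFHSS with $W=1$ and $X=0.6I$, the value $\rho=0.82$ satisfies (11). The new scheme therefore converges with factor at most $0.82$, using the same linear solves and evaluations per iteration.

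## 5. Conclusions

When $\widehat L<1$, the JFHSS method converges without any condition on the tolerances or on the number of inner steps. On the Lipschitz class (7), this criterion gives the threshold $r(\alpha)$, which coincides with the limit of solvability. The half-step scheme converges for every shift under (10) with $H-X$ positive definite, provided that the inner step counts have a preset cap.

Two questions remain open. For Euclidean Lipschitz maps and $\alpha^2<\mu(\mu+\Lambda)/2$, we have determined the JFHSS threshold only within a factor $2/\sqrt3$. For HJFHSS, we have proved that the rate is exact only when $W=1$.
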